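# How fast can a threshold gate learn when few inputs matter?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Turán proved that a threshold gate with $d$ inputs from $\{0,\dots,n-1\}$ can be trained on-line with $O(d^2\log(nd))$ errors. They asked whether, for Boolean inputs, a bound polynomial in $k$ and $\log d$ is possible when only $k$ inputs are relevant. We extend their theorem to all three parameters and prove matching lower bounds. Once $k$ exceeds a constant and $k\log(nk)$ exceeds a constant multiple of $\log d$, the optimal number of errors is $\Theta(dk\log(nk))$. A polynomial time algorithm attains this bound without knowing $k$. In particular, the answer to their question is negative. For Boolean inputs the transition occurs at $k=(2+o(1))\log d/\log\log d$, and below it the optimal number of errors is $k^{k/2}2^{\pm O(k)}\log d$.

We also show that the quadratic bound depends on the equal spacing of the input values. For $b\ge 3\log d$, a gate with $d$ integer inputs of $b$ bits needs $\Theta(d^2b)$ errors, while a gate with $d$ floating point inputs of $2b$ bits needs $\Theta(d^3b)$.

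## 1. Introduction.

A *threshold gate* with $d$ inputs from $\{0,\dots,n-1\}$ is specified by a weight vector $\mathbf w\in\mathbf R^d$ and a threshold $t\in\mathbf R$. The inputs that it accepts form the *halfspace*

$$H_{\mathbf w,t}=\{\mathbf x\in\{0,\dots,n-1\}^d\mid \mathbf w\cdot\mathbf x\ge t\}.$$

In on-line learning (Angluin (1988), Littlestone (1988)) the gate has to find an unknown *target* halfspace. As long as it differs from the target, it is shown an input on which it errs, and it may then choose new weights and a new threshold. The cost of learning is the number of such errors.

Maass and Turán (1994, Theorem 3.3) gave a polynomial time algorithm that makes $O(d^2\log(nd))$ errors. They also proved a lower bound of $\Omega(d^2\log n)$.

One may hope for far fewer errors if the target depends on only $k$ of the inputs. The halving algorithm then makes $O(k\log d+k^2\log n)$ errors, but its hypotheses are not halfspaces. The Winnow algorithm of Littlestone (1988) does use halfspaces. For monotone Boolean targets its error bound is $k^k2^{O(k)}\log d$. The first open problem of Maass and Turán (1994, Section 7) asks whether these targets can be learned with halfspace hypotheses and a number of errors polynomial in $k$ and $\log d$.

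Let $L_n(d,k)$ be the optimal number of errors when the target has at most $k$ relevant variables and the hypotheses are arbitrary halfspaces. Throughout the paper we write

$$W=(nk)^k .$$

Our main result (Theorems 3.1, 3.2 and 4.1) is that there are absolute constants $c,C,k_0>0$ such that, for all $n\ge2$ and $k_0\le k\le d$,

$$c\,\min\{d,W^c\}\,\log(dW)\ \le\ L_n(d,k)\ \le\ C\,\min\{d,W^C\}\,\log(dW).$$

In particular,

$$L_n(d,k)=\Theta\big(dk\log(nk)\big)\qquad\text{whenever } k\log(nk)\ge \tfrac1c\log d. \tag{1}$$

The theorem of Maass and Turán is the upper bound in the case $k=d$. A single polynomial time algorithm attains (1) for all these $k$ at once. The lower bound holds for learners of unlimited computational power. It answers the open problem negatively, since already $k=\lceil\log d\rceil$ relevant Boolean variables cost $\Theta(d\log d\log\log d)$ errors.

For Boolean inputs we also determine the exponent (Theorem 5.1). The order $dk\log k$ holds as soon as $k\log k\ge(2+\varepsilon)\log d$. For $k\log k\le2\log d$ the complexity is $k^{k/2}2^{\pm O(k)}\log d$, so the optimal dependence on $k$ is essentially the square root of that in the Winnow bound.

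A second extension concerns the input values. Suppose that the inputs are floating point numbers whose mantissa and exponent have $b\ge3\log d$ bits each. We show that the optimal number of errors is then $\Theta(dk^2b)$, compared with $\Theta(dkb)$ for integers of the same length (Theorem 6.1). For $k=d$ the complexity is cubic in $d$.

The upper bounds are short adaptations of known methods, and the main work is in the lower bounds. The decision tree method of Littlestone (1988), used for threshold gates by Maass and Turán, applies to arbitrary hypotheses. It therefore cannot go beyond the halving bound, which is $O(\log^2d)$ for $n=2$ and $k=\lceil\log d\rceil$. Kivinen, Warmuth and Auer (1997) proved lower bounds linear in $d$ for sparse targets, but only for additive algorithms such as the perceptron. Learning sparse halfspaces in polynomial time with *unrestricted* hypotheses is a different problem, which we do not address (see Klivans and Servedio (2006), Feldman (2014)).

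Our adversaries keep many candidates alive and give counterexamples that each affect only one of them. This principle goes back to the approximate fingerprints of Angluin (1990). Alon, Moran and Moran (2026) use a similar pigeonhole argument to bound the cost of lies in learning rankings. In our proof each candidate carries a learning problem of its own. To force an error on a single candidate we use halfspaces that require large weights, as studied by Håstad (1994) and Alon and Vũ (1997). To produce large coefficients from small inputs we use the lines through a point of an affine plane. This device is known from codes with many disjoint recovery sets (Fazeli, Vardy and Yaakobi (2015), Giulietti, Sabatini and Timpanella (2021)).

Section 2 fixes the model. The algorithms are given in Section 3 and the general lower bound in Section 4. Section 5 treats Boolean inputs, and Section 6 floating point inputs. Section 7 lists open problems. One calculation is deferred to the Appendix.

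## 2. Definitions.

We write $\log$ for the logarithm to base 2, and $\mathbf e_j$ for the $j$-th unit vector. A *level set* is a finite set $A\subseteq[0,\infty)$ that contains 0 and 1. A *halfspace over $A^d$* is a set $H_{\mathbf w,t}=\{\mathbf x\in A^d\mid\mathbf w\cdot\mathbf x\ge t\}$, and $(\mathbf w,t)$ is a *representation* of it. A halfspace has *at most $k$ relevant variables* if some representation has at most $k$ nonzero weights.

A learner is deterministic and proposes halfspaces over $A^d$ as hypotheses. If a hypothesis differs from the target, the learner is charged one error and receives a point on which the two differ. Let $L_A(d,k)$ be the least worst-case number of errors that a learner can achieve on targets with at most $k$ relevant variables. The hypotheses may have any number of nonzero weights. We write $L_n$ for $L_A$ when $A=\{0,\dots,n-1\}$. Thus $L_n(d,d)$ is the quantity $LC(\mathrm{HALFSPACE}_n^d)$ of Maass and Turán.

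An *example* is a point labelled positive or negative. An *adversary* answers each hypothesis with an example that the hypothesis misclassifies. It *survives $T$ rounds* if, for every sequence of $T$ hypotheses, some permitted target agrees with all its answers. This is a finite game of perfect information, so $L_A(d,k)$ is the largest $T$ for which such an adversary exists. Padding examples with zeros shows that $L_A(d,k)$ is nondecreasing in $d$. It is clearly nondecreasing in $k$.

We need two standard estimates. Halfspaces in $\mathbf R^k$ have VC-dimension $k+1$. By the lemma of Sauer (1972) there are at most $(|A|^k+1)^{k+1}$ of them over $A^k$. Hence the class $\mathcal C$ of halfspaces over $A^d$ with at most $k$ relevant variables satisfies

$$\log|\mathcal C|=O(k\log d+k^2\log|A|). \tag{2}$$

Furthermore,

$$L_A(d,1)\ge\lfloor\log d\rfloor. \tag{3}$$

For (3) the adversary starts with $2^{\lfloor\log d\rfloor}$ targets of the form $x_i\ge1$. In each round it presents the indicator vector of half of the remaining indices, with the label that contradicts the hypothesis.

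## 3. Learning algorithms for threshold gates with few relevant inputs.

The first algorithm uses the reduction of Maass and Turán to convex feasibility. We add a volume estimate that depends on $k$, and a doubling search for the right volume.

**Theorem 3.1.** There is a learning algorithm for halfspaces over $\{0,\dots,n-1\}^d$ which, for every $k\ge1$, makes $O(d\log(dW))$ errors on targets with at most $k$ relevant variables. It is not given $k$, and its total running time is polynomial in $d$ and $\log n$.

**Proof.** We use the theorem of Vaidya (1989) in the form given by Maass and Turán (1994, Section 3). Call $r$ a *guarantee* for a convex set $P\subseteq\mathbf R^D$ if the part of $P$ within distance $r$ of the origin has volume at least $r^{-D}$. Given a guarantee and a separation oracle, Vaidya's algorithm finds a point of $P$ with $O(D\log r)$ queries, in time polynomial in $D$ and $\log r$.

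Let $P\subseteq\mathbf R^{d+1}$ be the convex set of representations of the target. We answer a query $(\mathbf w,t)$ by proposing $H_{\mathbf w,t}$. A counterexample $\mathbf x$ supplies the separating hyperplane $\{(\mathbf w',t')\mid\mathbf w'\cdot\mathbf x=t'\}$.

By Lemma A1 of Maass and Turán (1994), every halfspace over $\{0,\dots,n-1\}^k$ has an integer representation with entries of absolute value at most $R=(8nk)^{3k}=W^{O(1)}$. Apply this to the relevant variables and give the other variables weight zero. The resulting representation $(\mathbf w,t)$ of the target satisfies

$$\tfrac12\le\big|\mathbf w\cdot\mathbf x-(t-\tfrac12)\big|\le2knR \tag{4}$$

for all inputs $\mathbf x$. Changing each coordinate of $(\mathbf w,t-\frac12)$ by at most $1/(4nd)$ changes the expression inside the absolute value by at most $\frac14$. So $P$ contains the cube of side $1/(2nd)$ around this point, and every $r\ge4ndR$ is a guarantee.

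Run Vaidya's algorithm with $r=nd,(nd)^2,(nd)^4,\dots$, and abandon each run when it exceeds its bound on queries or time. The target is found at the latest in the first run with $r\ge4ndR$, and that run has $r\le(4ndR)^2$. The query bounds grow geometrically, so their sum is $O(d\log(ndR))=O(d\log(dW))$. □

When $W$ is much smaller than $d$, the following bound is better.

**Theorem 3.2.** $L_n(d,k)\le W^{O(1)}\log(dW)$.

**Proof.** We use part (b) of the next lemma. Part (a), which is the centerpoint method of Maass and Turán, is needed in Section 6. Neither part is claimed to be computationally efficient.

**Lemma 3.3.** Let $\mathcal C$ be a class of halfspaces over $A^d$, and let all halfspaces be allowed as hypotheses.

(a) $\mathcal C$ can be learned with at most $(d+2)\ln|\mathcal C|$ errors.

(b) If every member of $\mathcal C$ has a representation with $\frac12\le|\mathbf w\cdot\mathbf x-t|\le B$ on $A^d$, then $\mathcal C$ can be learned with at most $(2B+1)\ln|\mathcal C|$ errors.

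**Proof.** Fix for each member of $\mathcal C$ a representation with $\mathbf w\cdot\mathbf x\ne t$ on $A^d$, using the given one in (b). Let $S\subseteq\mathbf R^{d+1}$ be the set of those that agree with the counterexamples so far.

For (a), propose a centerpoint of $S$. This is a point such that every closed halfspace containing it contains at least $|S|/(d+2)$ points of $S$ (Rado (1946)). Every counterexample then removes at least this many points.

For (b), propose the mean of $S$. Suppose that a counterexample $\mathbf x$ removes a fraction $\phi$ of $S$. Averaging $\mathbf w\cdot\mathbf x-t$ over $S$ gives $(1-\phi)/2\le\phi B$, so $\phi\ge1/(2B+1)$.

In both cases the bound follows because the target is never removed. □

By (4) we may take $B=2knR=W^{O(1)}$, and by (2) we have $\ln|\mathcal C|=O(k\log(dW))$. This proves Theorem 3.2. □

## 4. Lower bounds for threshold gates with few relevant inputs.

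**Theorem 4.1.** There are constants $c,k_0>0$ such that for all $n\ge2$ and $k_0\le k\le d$,

$$L_n(d,k)\ge c\,\min\{d,W^c\}\,\log(dW).$$

**Proof.** We force the learner to solve many independent learning problems, although only one of them contributes relevant variables to the target. The tool is a halfspace all of whose representations have a very small margin.

Let $F$ be a halfspace over $A^a$ with $\emptyset\ne F\ne A^a$. For a representation $(\mathbf w,t)$ of $F$ put

$$\operatorname{gap}(\mathbf w)=\min_{\mathbf z\in F}\mathbf w\cdot\mathbf z-\max_{\mathbf z\in A^a\setminus F}\mathbf w\cdot\mathbf z>0 .$$

Call $F$ a *$\rho$-amplifier* if there are $\mathbf u,\mathbf u'\in A^a$ such that every representation of $F$ satisfies

$$\mathbf w\cdot(\mathbf u-\mathbf u')\ge\rho\operatorname{gap}(\mathbf w).$$

**Lemma 4.2.** If there is a $\rho$-amplifier over $A^a$, then for every integer $1\le J\le\rho$,

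$$L_A\big(a+1+J(d'+2),\ a+k'+3\big)\ \ge\ J\cdot L_A(d',k').$$

**Proof.** Let $F,\mathbf u,\mathbf u'$ be as above, and let $T=L_A(d',k')$. The inputs consist of a vector $\mathbf z\in A^a$, a variable $\xi$, and $J$ blocks. Block $j$ consists of a vector in $A^{d'}$ and two variables $\xi_j^+,\xi_j^-$. In describing a point we omit the coordinates that are zero.

Let $X_j^+(\mathbf z,\mathbf x)$ be the point with first part $\mathbf z$, with $\mathbf x$ in block $j$, and with $\xi_j^+=1$. Define $X_j^-(\mathbf z,\mathbf x)$ in the same way, with $\xi_j^-=1$ instead. The *standing examples* are:

- each $\mathbf z\in A^a$ on its own, labelled according to $F$;
- the positive example with $\mathbf z=\mathbf u'$, $\xi=1$ and $\xi_1^-=\dots=\xi_J^-=1$;
- the negative example with $\mathbf z=\mathbf u$, $\xi=1$ and $\xi_1^+=\dots=\xi_J^+=1$.

For each block the adversary keeps a separate copy of an adversary that survives $T$ rounds in the problem with parameters $d',k'$.

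*One round.* If the hypothesis $H$ misclassifies a standing example, the adversary returns that example. Otherwise, fix a representation of $H$ with threshold $t$. Let $\mathbf w_0$ be its weight vector on $\mathbf z$, and let $\alpha_j,\beta_j$ be its weights on $\xi_j^+,\xi_j^-$. Then $(\mathbf w_0,t)$ represents $F$. Comparing the last two standing examples gives

$$\sum_{j=1}^J(\beta_j-\alpha_j)>\mathbf w_0\cdot(\mathbf u-\mathbf u')\ge J\operatorname{gap}(\mathbf w_0).$$

The adversary selects a block $j$ with $\beta_j-\alpha_j\ge\operatorname{gap}(\mathbf w_0)$. It also chooses $\mathbf z^+\in F$ and $\mathbf z^-\notin F$ with $\mathbf w_0\cdot(\mathbf z^+-\mathbf z^-)=\operatorname{gap}(\mathbf w_0)$. Then $\mathbf w_0\cdot\mathbf z^-+\beta_j\ge\mathbf w_0\cdot\mathbf z^++\alpha_j$. Hence, for all $\mathbf x$,

$$X_j^+(\mathbf z^+,\mathbf x)\in H\quad\Longrightarrow\quad X_j^-(\mathbf z^-,\mathbf x)\in H. \tag{5}$$

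The set $H_j=\{\mathbf x\mid X_j^+(\mathbf z^+,\mathbf x)\in H\}$ is a halfspace over $A^{d'}$. On the first $T$ occasions when $j$ is selected, the adversary submits $H_j$ to the $j$-th copy and receives a counterexample $\mathbf x$. On later occasions it takes any $\mathbf x$.

If $\mathbf x\notin H_j$, it returns $X_j^+(\mathbf z^+,\mathbf x)$ as a positive example. If $\mathbf x\in H_j$, it returns $X_j^-(\mathbf z^-,\mathbf x)$ as a negative example. By the definition of $H_j$ and by (5), $H$ misclassifies the returned example.

*The target.* After $JT$ rounds some block $j$ has been selected at most $T$ times. So some $H_{\mathbf w^*,t^*}$ with at most $k'$ nonzero weights agrees with all answers of the $j$-th copy. Fix a representation $(\mathbf w_0^*,t_0)$ of $F$, and put $\Delta=\mathbf w_0^*\cdot(\mathbf u-\mathbf u')+1$. For a large $\Lambda>0$, the target has threshold $t_0$ and the following weights:

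- $\mathbf w_0^*$ on $\mathbf z$, and $\Lambda\mathbf w^*$ on the vector of block $j$;
- $-\Lambda t^*$ on $\xi_j^+$, and $\Delta-\Lambda t^*$ on $\xi_j^-$;
- $t_0-\mathbf w_0^*\cdot\mathbf u'-\Delta+\Lambda t^*$ on $\xi$;
- zero on all other blocks.

At most $a+k'+3$ of these weights are nonzero.

The last two standing examples have weighted sums $t_0$ and $t_0-1$, so all standing examples are classified correctly. An example returned for a block $i\ne j$ is classified by its $\mathbf z$-part alone, and hence correctly. A positive example returned for block $j$ has $\mathbf w^*\cdot\mathbf x\ge t^*$, so its weighted sum is

$$\mathbf w_0^*\cdot\mathbf z^++\Lambda(\mathbf w^*\cdot\mathbf x-t^*)\ge t_0 .$$

A negative one has $\mathbf w^*\cdot\mathbf x<t^*$. Its weighted sum $\mathbf w_0^*\cdot\mathbf z^-+\Lambda(\mathbf w^*\cdot\mathbf x-t^*)+\Delta$ is below $t_0$ once $\Lambda$ is large enough. □

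**Corollary 4.3.** Let $k\le d$, and suppose that there is a $\rho$-amplifier over $A^a$.

(a) If $\rho\ge d$ and $a+k'+3\le k$, then $L_A(d,k)\ge\lfloor d/k\rfloor\,L_A(k',k')$.

(b) If $a+4\le k\le d/2$ and $J$ is an integer with $1\le J\le\min\{\rho,d/8\}$, then $L_A(d,k)\ge J\lfloor\log\frac d{4J}\rfloor$.

**Proof.** For (a), apply Lemma 4.2 with $J=\lfloor d/k\rfloor$ and $d'=k'$. It uses at most $Jk\le d$ variables. For (b), apply it with $k'=1$ and $d'=\lfloor\frac d{4J}\rfloor\ge2$. It uses at most $k+2Jd'\le d$ variables, and (3) gives the bound. □

It remains to construct amplifiers and to bound $L_A(k',k')$ from below. For both purposes we encode linear inequalities by examples. For a finite list $G$ of vectors from $\{0,\pm1\}^D$, with repetitions allowed, put

$$V(G,A)=\Big\{\sum_{\mathbf g\in G}\kappa_{\mathbf g}\,\mathbf g\ \Big|\ \kappa_{\mathbf g}\in A\Big\}.$$

**Lemma 4.4.** Let $d\ge D+2|G|$. There are a set $E$ of examples in $A^d$ and a map $\mathbf v\mapsto\mathbf x(\mathbf v)$ from $V(G,A)$ to $A^d$ with the following properties.

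(a) Suppose that $H_{\boldsymbol\omega,t}$ agrees with $E$, and let $\mathbf w$ consist of the first $D$ coordinates of $\boldsymbol\omega$. If $\mathbf v\cdot\mathbf w\le0$, then $\mathbf x(\mathbf v)\notin H_{\boldsymbol\omega,t}$.

(b) For every $\mathbf w\in\mathbf R^D$ there are an extension $\boldsymbol\omega\in\mathbf R^d$ and a threshold $t$ such that $H_{\boldsymbol\omega,t}$ agrees with $E$ and contains $\mathbf x(\mathbf v)$ whenever $\mathbf v\cdot\mathbf w>0$.

**Proof.** Regard $\mathbf R^D$ as the first $D$ coordinates of $\mathbf R^d$. Give each entry $\mathbf g$ of the list two further coordinates, with unit vectors $\mathbf f_{\mathbf g}$ and $\mathbf h_{\mathbf g}$. Write $\mathbf g=\mathbf g^+-\mathbf g^-$ with $\mathbf g^\pm\in\{0,1\}^D$. The set $E$ consists of the negative example $\mathbf 0$, the positive examples $\mathbf h_{\mathbf g}+\mathbf g^+$, and the negative examples $\mathbf h_{\mathbf g}+\mathbf f_{\mathbf g}+\mathbf g^-$. For each $\mathbf v$ fix an expression $\mathbf v=\sum\kappa_{\mathbf g}\mathbf g$ with $\kappa_{\mathbf g}\in A$, and let $\mathbf x(\mathbf v)=\sum\kappa_{\mathbf g}\mathbf f_{\mathbf g}$.

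Agreement with $E$ forces $t>0$ and $\boldsymbol\omega\cdot\mathbf f_{\mathbf g}<\mathbf g\cdot\mathbf w$. Since $\kappa_{\mathbf g}\ge0$, it follows that $\boldsymbol\omega\cdot\mathbf x(\mathbf v)\le\mathbf v\cdot\mathbf w$. This proves (a).

For (b), take $t>0$ and set $\boldsymbol\omega\cdot\mathbf f_{\mathbf g}=\mathbf g\cdot\mathbf w-t$ and $\boldsymbol\omega\cdot\mathbf h_{\mathbf g}=t-\mathbf g^+\cdot\mathbf w$. The positive examples of $E$ then have weighted sum $t$, and the negative ones have weighted sum 0. Moreover $\boldsymbol\omega\cdot\mathbf x(\mathbf v)=\mathbf v\cdot\mathbf w-t\sum\kappa_{\mathbf g}$. As $V(G,A)$ is finite, a sufficiently small $t$ has the required property. □

**Lemma 4.5.** For every $D\ge1$ there are a prime $q\ge\sqrt D$ and a list $G$ of at most $12D$ vectors from $\{0,\pm1\}^D$ with the following property. Put $Q=q(n-1)$. If $\mathbf v\in\mathbf Z^D$ has all entries in $[-Q,Q]$, and at most one entry outside $\{0,\pm1\}$, then $\mathbf v\in V(G,\{0,\dots,n-1\})$.

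**Proof.** By Bertrand's postulate there is a prime $q$ with $D\le q^2\le4D$. Identify the coordinates with distinct points of the affine plane of order $q$. For each of the $q^2$ non-vertical lines $\lambda$, let $\mathbf g_\lambda$ be the indicator vector of the coordinates on $\lambda$. Let $G$ consist of all $\pm\mathbf g_\lambda$ and two copies of all $\pm\mathbf e_j$. Then $|G|=2q^2+4D\le12D$.

Write $\mathbf v=\pm\theta\mathbf e_j+\mathbf v'$ with $0\le\theta\le Q$ and $\mathbf v'\in\{0,\pm1\}^D$. Split $\theta$ into summands $\theta_\lambda\in\{0,\dots,n-1\}$, one for each of the $q$ non-vertical lines through $j$. These lines meet only in $j$. Hence $\sum\theta_\lambda\mathbf g_\lambda=\theta\mathbf e_j+\mathbf y$ with $\mathbf y\in\{0,\dots,n-1\}^D$, and

$$\mathbf v=\pm\sum\theta_\lambda\mathbf g_\lambda\mp\mathbf y+\mathbf v'.$$

The first copies of the signed unit vectors express $\mp\mathbf y$, and the second copies express $\mathbf v'$. □

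Since $Q\ge n$ and $Q\ge\sqrt D$, we have $\log Q\ge\frac13\log(nD)$. With this list, Lemma 4.4 needs at most $25D$ variables.

**Lemma 4.6.** If $\{0,\dots,n-1\}\subseteq A$ and $a\ge51$, then there is a $\rho$-amplifier over $A^a$ with $\log\rho=\Omega(a\log(na))$.

**Proof.** Let $D=\lfloor(a-1)/25\rfloor\ge2$, and take $G$ and $Q$ from Lemma 4.5. Apply Lemma 4.4(b), on the first $a-1$ variables, to the vector with coordinates $w_j^*=(Q+1)^j$. Let $t$ be the resulting threshold, and give the last variable the weight $t-w_1^*$. The halfspace $F$ so defined agrees with $E$ and contains $\mathbf x(\mathbf e_{j+1}-Q\mathbf e_j)$ for $1\le j<D$. It contains $\mathbf e_a+\mathbf e_1$ but not $\mathbf e_a$.

Now let $\mathbf w$ be the weight vector of any representation of $F$. The last two points show that $w_1\ge\operatorname{gap}(\mathbf w)$. Lemma 4.4(a) gives $w_{j+1}>Qw_j$ for $1\le j<D$. Hence $F$ is a $Q^{D-1}$-amplifier, with $\mathbf u=\mathbf e_D$ and $\mathbf u'=\mathbf 0$. □

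Next consider the following *inequality game*. In each round the learner names $\mathbf w\in\mathbf R^D$, and the adversary answers with a vector $\mathbf v$ such that $\mathbf v\cdot\mathbf w\le0$. The adversary survives $T$ rounds if there is always a *witness* $\mathbf w^*$ with $\mathbf v\cdot\mathbf w^*>0$ for all $T$ answers. If it can do so with answers from $V(G,A)$, then

$$L_A(d,d)\ge T\qquad\text{for } d\ge D+2|G|. \tag{6}$$

Indeed, a hypothesis that disagrees with $E$ is answered from $E$. For any other hypothesis we submit its first $D$ weights to the game, obtain $\mathbf v$, and return $\mathbf x(\mathbf v)$ as a positive example. By Lemma 4.4(a) this example is misclassified. Lemma 4.4(b) turns the witness into a target.

The last assertion of the next lemma is needed only in Section 6.

**Lemma 4.7.** Let $m,\ell,q$ be positive integers with $q^2\ge2m$, and let $N=2^\ell$. There is a set $V\subseteq\mathbf Z^{5m}$ such that the adversary survives $\ell m(m+1)/2$ rounds with answers from $V$. Each vector in $V$ has at most one entry outside $\{0,\pm1\}$, and that entry has absolute value at most $\max\{N,q\}$.

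For every integer $M\ge\max\{2N,4q^2\}$ the witness can be chosen integral, and such that for every $\mathbf v\in V$ the number $\mathbf v\cdot\mathbf w^*$ is a sum of at most five terms $\kappa M^e$, with integers $|\kappa|\le M^2$ and $0\le e\le2m$.

**Proof.** Name the coordinates $p_i,y_i$ ($1\le i\le m$) and $\sigma_s,\mu_s,r_s$ ($1\le s\le m$). We identify vectors with linear forms. The set $V$ consists of

$$\sigma_s,\qquad \mu_s-q\sigma_s,\qquad r_s-q\mu_s,\qquad p_1+\dots+p_m-r_m, \tag{7}$$

$$r_s-r_{s-1}-p_i\qquad(s\ge2), \tag{8}$$

$$\sigma_s\pm(\theta p_i-y_i)\qquad(\theta=0,\dots,N-1). \tag{9}$$

The game runs in phases $s=m,m-1,\dots,1$. In each phase the learner is made to do binary search for the ratios $y_i/p_i$ of the unused pairs. Only one pair is used up by the phase. The others will be so small in the witness that $\sigma_s$ makes all answers about them true.

Phase $s$ lasts $s\ell$ rounds and ends with the choice of an index $i_s$ and a number $\theta_s$. Let $R_s=\{1,\dots,m\}\setminus\{i_{s+1},\dots,i_m\}$, a set of size $s$. At the start of the phase, each $i\in R_s$ receives the interval $I_i=\{0,\dots,N-1\}$.

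Suppose that the learner names a point during phase $s$. If one of the forms (7), or one of the forms $r_j-r_{j-1}-p_{i_j}$ with $j>s$, is nonpositive at that point, the adversary answers with it. Otherwise, adding the last form of (7) to these forms of type (8) gives the first inequality in

$$\sum_{i\in R_s}p_i>r_s>q^2\sigma_s\ge2m\sigma_s>0 ,$$

and the others follow from (7). So the adversary can select an $i\in R_s$ with $p_i>2\sigma_s$. If $|I_i|>1$, let $\theta$ be the largest element of the lower half of $I_i$. Otherwise let $\theta=0$. The two forms

$$\sigma_s+\theta p_i-y_i\qquad\text{and}\qquad\sigma_s+y_i-(\theta+1)p_i$$

have sum $2\sigma_s-p_i<0$. The adversary answers with one that is negative. If $|I_i|>1$, it replaces $I_i$ by its lower half when it answers with the first form, and by its upper half when it answers with the second.

After $s\ell$ rounds some $i_s\in R_s$ has been selected at most $\ell$ times in this phase. Each of these selections halved its interval. Choose $\theta_s\in I_{i_s}$. Then every answer of type (9) given for $i_s$ in phase $s$ is positive at every point with

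$$\sigma_s>0,\qquad p_{i_s}\ge0,\qquad y_{i_s}=\theta_sp_{i_s}. \tag{10}$$

The phases last $\ell m(m+1)/2$ rounds in total. Lemma A1 in the Appendix exhibits a witness with the stated properties. □

We can now finish the proof of Theorem 4.1. Take $k_0$ sufficiently large, and put $a=k'=\lfloor k/3\rfloor$. Let $m=\lfloor k'/125\rfloor$ and $D=5m$. Take $q,Q,G$ from Lemma 4.5, and let $\ell=\lfloor\log Q\rfloor$. The set $V$ of Lemma 4.7 is contained in $V(G,\{0,\dots,n-1\})$, so (6) gives

$$L_n(k',k')=\Omega\big(k'^2\log(nk')\big). \tag{11}$$

This argument proves (11) for every $k'\ge125$. By Lemma 4.6 there is a $W^\gamma$-amplifier with $a$ variables, where $0<\gamma\le1$ is an absolute constant.

*Case 1: $d\le W^\gamma$.* Corollary 4.3(a) and (11) give $L_n(d,k)=\Omega(dk\log(nk))=\Omega(d\log W)$. In this case $\log(dW)\le2\log W$.

*Case 2: $d>W^\gamma$.* Put $J=\lfloor W^{\gamma/2}\rfloor\le\sqrt d$. As $k_0$ is large, $d\ge2k$ and $J\le d/8$. Corollary 4.3(b) gives $L_n(d,k)=\Omega(W^{\gamma/2}\log d)$. In this case $\log(dW)\le(1+1/\gamma)\log d$.

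In both cases the theorem holds with a sufficiently small $c\le\gamma/2$. □

## 5. The transition point for Boolean inputs.

For $n=2$ the exponents in the upper and lower bounds can be made to agree. Following Maass and Turán, let $C_{k,d}$ be the class of halfspaces over $\{0,1\}^d$ that have a representation with nonnegative weights, at most $k$ of them nonzero.

**Theorem 5.1.** Let $2\le k\le d$.

(a) For every fixed $\varepsilon>0$, if $k\log k\ge(2+\varepsilon)\log d$, then $L_2(d,k)=\Theta(dk\log k)$.

(b) If $k\log k\le2\log d$, then $L_2(d,k)=k^{k/2}\,2^{\pm O(k)}\log d$.

Both statements remain true when the targets are restricted to $C_{k,d}$.

**Proof.** Let $w_{\max}(k)$ be the least integer such that every halfspace over $\{0,1\}^k$ has a representation with integer weights of absolute value at most $w_{\max}(k)$. It is known that

$$w_{\max}(k)=k^{k/2}\,2^{\pm O(k)}. \tag{12}$$

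The upper bound is due to Muroga, Toda and Takasu (1961). The lower bound is due to Håstad (1994) when $k$ is a power of two, and to Alon and Vũ (1997) in general.

**Lemma 5.2.** For every $a\ge1$ there is a $\frac{w_{\max}(a)}{2a}$-amplifier over $\{0,1\}^a$.

**Proof.** Let $F$ be a halfspace that requires an integer weight of absolute value at least $w_{\max}(a)$. Let $I$ be the set of variables on which $F$ depends. For $i\in I$ the weight $w_i$ is nonzero and has the same sign in every representation. Let $\mathbf u$ and $\mathbf u'$ be the indicator vectors of the $i\in I$ with positive and with negative weight. Then $\mathbf w\cdot(\mathbf u-\mathbf u')=\sum_{i\in I}|w_i|$ for every representation.

Scale a given representation so that its gap is $a$. Setting the weights outside $I$ to zero preserves $F$ and does not decrease the gap. Rounding the other weights to the nearest integers changes each difference $\mathbf w\cdot(\mathbf z-\mathbf z')$ by at most $a/2$. So the rounded weights still represent $F$ with a suitable threshold. Therefore

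$$\sum_{i\in I}|w_i|\ge w_{\max}(a)-\tfrac12\ge\tfrac12w_{\max}(a),$$

as required. □

*Part (a).* The upper bound is Theorem 3.1. For the lower bound we may assume that $\varepsilon\le1$. We may also assume that $k$ is large in terms of $\varepsilon$, since otherwise $d$ is bounded too. Put $k'=\lfloor\varepsilon k/8\rfloor$ and $a=k-k'-3$. By (12) and Lemma 5.2 there is a $\rho$-amplifier with $a$ variables, where

$$\log\rho\ge\tfrac12\big(1-\tfrac\varepsilon8\big)k\log k-O(k)\ge\frac{k\log k}{2+\varepsilon}\ge\log d .$$

Corollary 4.3(a) and (11) give $L_2(d,k)=\Omega(dk\log k)$.

*Part (b).* Every target has an integer representation with at most $k$ nonzero weights, each of absolute value at most $w_{\max}(k)$, and with $|t|\le k\,w_{\max}(k)+1$. After subtracting $\frac12$ from the threshold, Lemma 3.3(b) applies with $B=2k\,w_{\max}(k)+2$. The upper bound now follows from (2) and (12).

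We prove the lower bound under the weaker assumption $d\ge k^{k/2}/3$. For bounded $k$ it follows from (3). For large $k$, take the $\rho$-amplifier of Lemma 5.2 with $a=k-4$, and put

$$J=\lfloor\min\{\rho,d/8\}\rfloor=k^{k/2}\,2^{\pm O(k)},\qquad \phi=\Big\lfloor\log\frac d{4J}\Big\rfloor\ge1 .$$

Corollary 4.3(b) gives $L_2(d,k)\ge J\phi$. Moreover $\log d\le\phi+3+\log J=O(\phi\,k\log k)$. The factor $k\log k$ is absorbed by $2^{O(k)}$, which proves the bound.

*Monotone targets.* The upper bounds pass to the subclass $C_{k,d}$. For the lower bounds let $d'=\lfloor d/2\rfloor$, and embed $\{0,1\}^{d'}$ by $\mathbf x\mapsto(\mathbf x,\mathbf 1-\mathbf x)$. Every hypothesis pulls back to a halfspace. Every target with at most $k$ relevant variables is the pullback of a member of $C_{k,d}$, obtained by moving its negative weights to the complemented variables. So $C_{k,d}$ requires at least $L_2(d',\min\{k,d'\})$ errors.

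For large $d$, these parameters satisfy the assumption of (a) if $(d,k)$ does. They satisfy the weaker assumption used for (b) if $(d,k)$ satisfies that of (b). For bounded $d$ there is nothing to prove. □

For example, let $\tau>0$ be fixed and $k=\lfloor\tau\log d/\log\log d\rfloor$. Then the optimal number of errors is $d^{\min\{1,\tau/2\}+o(1)}$.

## 6. Threshold gates with floating point inputs.

Consider the level set

$$\mathrm{FL}_b=\{\kappa\,2^e\mid \kappa,e\in\{0,\dots,2^b-1\}\}.$$

It has at most $4^b$ elements. For $b\ge\log d$, the halving algorithm therefore makes $O(k^2b)$ errors, just as it does for integer inputs of $b$ bits. For a threshold gate the two kinds of input behave differently.

**Theorem 6.1.** There is a constant $k_1$ such that for $k_1\le k\le d$ and $b\ge3\log d$,

$$L_{\mathrm{FL}_b}(d,k)=\Theta(dk^2b),\qquad\text{whereas}\qquad L_{2^b}(d,k)=\Theta(dkb).$$

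**Proof.** The second statement is a case of (1). The upper bound in the first follows from Lemma 3.3(a) and (2).

For the lower bound we first treat $k=d\ge46$. We play the game of Lemma 4.7 about $d/46$ times, each time in a small neighborhood of the previous witness. Put

$$m=\lfloor d/46\rfloor,\quad q=\lceil\sqrt{2m}\rceil,\quad M=2^{\lfloor(b-1)/2\rfloor},\quad N=M/2,\quad K=M^{2m+3}.$$

Then $M\ge d^{3/2}/2\ge d\ge32m\ge4q^2$. So Lemma 4.7 applies, with $\ell=\log N=\Omega(b)$.

We describe an adversary for the inequality game in $\mathbf R^{5m+1}$. It works in stages $i=1,\dots,m$. Stage $i$ is a complete run of Lemma 4.7 and ends with a witness $\mathbf w_i$. Put

$$\mathbf c_i=\sum_{j<i}K^{m-j}\mathbf w_j .$$

When the learner names $(\mathbf w,h)\in\mathbf R^{5m}\times\mathbf R$ in stage $i$, the adversary submits $\mathbf w-h\mathbf c_i$ to the current run. It obtains some $\mathbf v\in V$ and answers $(\mathbf v,-\mathbf v\cdot\mathbf c_i)$. This is legal, since $\mathbf v\cdot(\mathbf w-h\mathbf c_i)\le0$.

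The vector $(\mathbf c_{m+1},1)$ is a witness for the whole game. Indeed, if $\mathbf v$ was obtained in stage $i$, then $\mathbf v\cdot\mathbf w_i\ge1$ by integrality, and $|\mathbf v\cdot\mathbf w_j|\le5M^{2m+2}$ for all $j$. Hence

$$\mathbf v\cdot(\mathbf c_{m+1}-\mathbf c_i)=\sum_{j=i}^mK^{m-j}\,\mathbf v\cdot\mathbf w_j\ge K^{m-i}\Big(1-\frac{5M^{2m+2}}{K-1}\Big)>0 .$$

Thus the adversary survives $\ell m^2(m+1)/2=\Omega(d^3b)$ rounds.

Next we check that its answers can be encoded over $\mathrm{FL}_b$. The entries of $\mathbf v$ are integers of absolute value at most $M<2^b$. The last entry $-\mathbf v\cdot\mathbf c_i$ is a sum of at most $5m$ terms $\pm\kappa M^e$, with $0\le\kappa\le M^2<2^b$ and $0\le e\le(2m+3)m\le5m^2$. The binary exponent of such a term is

$$e\log M\le\tfrac52m^2b<d^2\cdot\tfrac b3<2^{2b/3}\cdot2^{b/3}=2^b,$$

so $\kappa M^e\in\mathrm{FL}_b$. Let $G$ consist of $\pm\mathbf e_1,\dots,\pm\mathbf e_{5m}$ and $5m$ copies of each of $\pm\mathbf e_{5m+1}$. Then all answers lie in $V(G,\mathrm{FL}_b)$. Since $5m+1+2|G|=45m+1\le d$, (6) gives $L_{\mathrm{FL}_b}(d,d)=\Omega(d^3b)$.

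For general $k$, put $a=k'=\lfloor k/3\rfloor$. The set $\mathrm{FL}_b$ contains $\{0,\dots,2^b-1\}$. So for large $k_1$, Lemma 4.6 provides a $d$-amplifier with $a$ variables. By Corollary 4.3(a) and the case just proved,

$$L_{\mathrm{FL}_b}(d,k)\ge\lfloor d/k\rfloor\,L_{\mathrm{FL}_b}(k',k')=\Omega(dk^2b).\qquad\square$$

## 7. Some open problems.

The algorithm behind Theorem 5.1(b) averages over all remaining targets. Can a polynomial time algorithm make only $k^{k/2}2^{O(k)}\log d$ errors? We also do not know an efficient algorithm that attains the floating point bound of Theorem 6.1.

For general $n$, and $W$ much smaller than $d$, our bounds determine the power of $W$ only up to a constant factor in the exponent. The case $k<k_0$ with large $n$ is not covered by Theorem 4.1.

Theorem 6.1 uses a number of input levels that grows with $d$. For an arbitrary level set $A$ with three elements, $L_A(d,d)$ lies between $\Omega(d^2\log d)$ and $O(d^3)$. It would be interesting to know whether uneven spacing already slows down learning in this case.

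## Appendix

Here we complete the proof of Lemma 4.7, using its notation. At the end of the game, $i_1,\dots,i_m$ is a permutation of $1,\dots,m$.

**Lemma A1.** Let $M\ge\max\{2N,4q^2\}$ be an integer. Define $\mathbf w^*$ by

$$\sigma_s=M^{2s-1},\qquad\mu_s=2qM^{2s-1},\qquad r_s=M^{2s},\qquad y_{i_s}=\theta_s\,p_{i_s},$$

$$p_{i_1}=M^2+m,\qquad p_{i_s}=M^{2s}-M^{2s-2}-1\quad(s\ge2).$$

Then every answer of the adversary is positive at $\mathbf w^*$. Moreover, the value of every form in $V$ is a sum of at most five terms $\kappa M^e$, with integers $|\kappa|\le M^2$ and $0\le e\le2m$.

**Proof.** The sum of the $p_i$ telescopes to $M^{2m}+1$. So the four forms in (7) have the positive values

$$M^{2s-1},\qquad qM^{2s-1},\qquad(M-2q^2)M^{2s-1},\qquad1 .$$

The only forms of type (8) used as answers are $r_s-r_{s-1}-p_{i_s}$, and these have value 1.

Consider an answer of type (9) from phase $s$. Its index lies in $R_s$, so it is $i_j$ for some $j\le s$. If $j=s$, the answer is positive by (10). If $j<s$, we use $0<p_{i_j}\le2M^{2j}$ and $M\ge2N$ to get

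$$|\theta p_{i_j}-y_{i_j}|=|\theta-\theta_j|\,p_{i_j}\le2(N-1)M^{2s-2}<M^{2s-1}=\sigma_s .$$

So this answer is positive too.

Finally, each value of a form (7) is a single term of the required kind. Each $p_i$ is a sum of at most three terms $\kappa M^e$ with $|\kappa|\le m$. Hence the value of a form (8) is a sum of at most five terms. The value $\sigma_s\pm(\theta-\theta_j)p_{i_j}$ of a form (9) is a sum of at most four. All coefficients have absolute value at most $\max\{M,Nm\}\le M^2$, and all exponents lie between 0 and $2m$. □
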